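\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\Cv}{\mathcal C}
\newcommand{\bM}{\mathbb M}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\Var}{Var}

\title{Exact Rates of Fr\'echet Regression in Multivariate Wasserstein Spaces}
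\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet regression is usually analyzed under a curvature condition and a
local entropy condition. The second condition fails in the Wasserstein space.
For distributions on the line the failure is harmless, because quantile
functions still give the root-$n$ rate. We show that the root-$n$ rate itself
fails in every higher dimension, and we determine the correct exponent. For
distributions on $[0,1]^d$, under the curvature condition alone, the worst-case
rate of global Fr\'echet regression is $n^{-2/5}$ for $d=2$ and $n^{-1/d}$ for
$d\ge3$, up to factors $n^{o(1)}$. The slow rate is attained by a single law
with absolutely continuous responses. On suitable subsets of the Wasserstein
space no estimator has a better exponent, even for the Fr\'echet mean. In the
plane, a bounded target density restores the exponent $1/2$. The upper bounds
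come from a local entropy bound, sharp up to logarithms, in the metric induced
by the loss. The lower bounds come from a construction in which optimal
transport decodes an error-correcting code.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Global Fr\'echet regression \citep{PM2019} is the analogue of linear regression
for a response $Y$ in a metric space $(\bM,d_\bM)$ and a Euclidean predictor
$X$. Its target at a point $x$ is
\[
m_\oplus:=\argmin_{y\in\bM}M(y),\qquad M(y):=\E[s(X)\,d_\bM^2(Y,y)],
\]
where the weight $s(X):=1+(X-\E X)^\top\Var(X)^{-1}(x-\E X)$ may be negative.
The estimator $\hat m_\oplus$ minimizes the function $M_n$ obtained by
replacing all moments with the sample moments of $n$ independent observations.

\citet{PM2019} obtained the rate $n^{-1/2}$ from two main conditions. On a
compact space, the first amounts to the curvature condition
\begin{equation}\label{eq:curvature}
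M(y)-M(m_\oplus)\ge\kappa\,d_\bM^2(y,m_\oplus),\quad y\in\bM,
\end{equation}
for some $\kappa>0$. To state the second, write $B_\bM(y,\delta)$ for a closed
ball, and $N(t,S,d_\bM)$ for the least number of balls of radius $t$ centered
in $S$ that cover $S$. The condition is the case $\alpha=1$ of
\begin{equation}\label{eq:entropy}
\int_0^1\sqrt{1+\log N\bigl(\delta\eps,B_\bM(m_\oplus,\delta),d_\bM\bigr)}\dd\eps
=O(\delta^{\alpha-1})\quad\text{as}\quad\delta\to0,
\end{equation}
a form used by \citet{IJP2025}. Its purpose is to bound the oscillation of
$M_n-M$ on $B_\bM(m_\oplus,\delta)$ by $\delta^\alpha n^{-1/2}$. Together with
\eqref{eq:curvature}, such a bound gives the rate $n^{-1/(4-2\alpha)}$.

In the Wasserstein space over an interval, \citet{IJP2026} showed that
\eqref{eq:entropy} fails with $\alpha=1$. \citet{IJ2026} then proved that the
exact value is $\alpha=1/2$ at every center with an absolutely continuous
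component. This suggests the rate $n^{-1/3}$, but the true rate is still
$n^{-1/2}$ \citep{PM2026}, because the space is isometric to a convex subset
of a Hilbert space. For nonnegative weights, an upper curvature bound on the
space also makes entropy conditions unnecessary \citep{Sch2026}.

Neither argument applies to distributions on $[0,1]^d$ with $d\ge2$. There the
root-$n$ rate is known under structural assumptions, such as compatible
deformations with smooth densities \citep{FM2021}. \citet{PG2026} instead
modified the metric and worked in a nonparanormal family. For barycenters,
dimension-free exponents are known when the optimal maps are close to the
identity in a bi-Lipschitz sense \citep{LPRS2023} or the responses have regular
densities \citep{CDM2024}. Under \eqref{eq:curvature} alone, the best bound we
know of is the rate $n^{-1/(2d)+o(1)}$ given by the entropy method of
\citet[Theorem~2.5 and Example~2.6]{ACLP2020}, who suspected that their rates
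might be artifacts of the proof. The question left by \citet{IJ2026} is
therefore whether the failure of the entropy condition ever slows down
Fr\'echet regression in a Wasserstein space, and by how much.

In this paper, we show that it does so for every $d\ge2$. The exact worst-case
rate under \eqref{eq:curvature} is $n^{-\beta_d+o(1)}$, where
\begin{equation}\label{eq:beta}
\beta_d:=\min\Bigl\{\frac2{d+3},\frac1d\Bigr\},\quad\text{that is,}\quad
\beta_1=\frac12,\quad\beta_2=\frac25,\quad\beta_d=\frac1d\ \ (d\ge3).
\end{equation}
The upper bound requires no regularity of the target, the responses or the
optimal maps. The lower bound holds for one fixed law whose objective is
exactly the squared distance to the target. We also show that $\beta_d$ is the
minimax exponent when the response space may be any closed subset of the
Wasserstein space, and that in the plane the exponent returns to $1/2$ if the
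target has a bounded density. In terms of the oscillation of $M_n-M$, the
largest valid $\alpha$ is $1$, $3/4$ and $1/2$ for $d=1,2,3$, up to logarithms,
and no positive $\alpha$ is valid for $d\ge4$.

For the upper bounds, we cover Wasserstein balls in the metric induced by the
loss. An auxiliary metric was used for Fr\'echet means by \citet{Sch2019}, and
the entropy of convex potentials was used for empirical transport costs by
\citet{CRLVP2020}. Our new step is a local estimate based on partial Legendre
transforms, which we combine with the duality theorem of \citet{Mil2007}. For
the lower bounds, a large packing is not enough, as the case $d=1$ shows. We
need squared distances to realize all sign patterns on a large set of
responses. We obtain this from classical locally decodable codes
\citep{Yek2012}, whose connection with slow uniform convergence was found by
\citet{BDG2019}. The idea of using chains of atoms as wires in a transport
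problem appears in \citet{ANN2018}, and a recursive use of such codes appears
in the streaming work of \citet{GZ2023}.

Section~\ref{sec:entropy} proves the entropy bounds.
Section~\ref{sec:shatter} gives the construction, and
Section~\ref{sec:rates} derives the rates.

\section{Local entropy bounds in the loss metric}\label{sec:entropy}

Let $\W$ be the set of probability measures on $\Omega:=[0,1]^d$, with the
quadratic Wasserstein distance $W_2$. It is compact and has diameter $\sqrt d$.
Define the loss metric
\[
\rho(\mu,\mu'):=\sup_{\nu\in\W}\bigl|W_2^2(\mu,\nu)-W_2^2(\mu',\nu)\bigr|
\le2\sqrt d\,W_2(\mu,\mu').
\]
We write $\ell(t):=\log(e+1/t)$, and $e_1,\dots,e_d$ for the standard basis of
$\R^d$. The constants $c,C>0$ may change from line to line. They never depend
on $n$, $\delta$ or $\eps$.

\begin{theorem}\label{thm:entropy}
There are constants $c,C>0$, depending only on $d$, such that
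\begin{equation}\label{eq:ent-upper}
\log N\bigl(\delta\eps,B_\W(\mu_0,\delta),\rho\bigr)
\le C\,\delta^{-(d-1)/2}\eps^{-(d+1)/2}\,\ell(\delta\eps)^C
\end{equation}
for all $\mu_0\in\W$, $0<\delta\le\sqrt d$ and $0<\eps\le1$. Conversely, if
$0<\delta\le\eps\le1$, then
\begin{equation}\label{eq:ent-lower}
\sup_{\mu_0\in\W}\log N\bigl(c\delta\eps,B_\W(\mu_0,\delta),\rho\bigr)
\ge c\,\delta^{-(d-1)/2}\eps^{-(d+1)/2}.
\end{equation}
If $d=2$, $p>2$ and $\mu_0$ has a bounded density, then the right side of
\eqref{eq:ent-upper} can be replaced by $C'\eps^{-p}\ell(\delta\eps)^{C'}$,
where $C'$ depends only on $p$ and the density bound.
\end{theorem}

For $d=1$, the order is $1/\eps$ up to logarithms. The factor $1/\delta$ found
by \citet{IJ2026} in the metric $W_2$ is thus invisible to the loss.

Let $\Cv$ be the set of convex functions on $\Omega$ that vanish at the origin
and are $1$-Lipschitz for $\|\cdot\|_1$. We first pass from measures to $\Cv$.

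\begin{lemma}\label{lem:duality}
For $\mu_0\in S\subseteq\W$, put
$\|g\|_S:=\sup_{\mu\in S}|\int g\dd(\mu-\mu_0)|$. There is $C$, depending only
on $d$, such that
\[
\log N(t,S,\rho)\le C\ell(t)^2\,
\log N\Bigl(\frac t{C\ell(t)},\Cv,\|\cdot\|_S\Bigr),\quad 0<t\le\sqrt d.
\]
\end{lemma}

\begin{proof}
With $\phi^*(y):=\sup_{x\in\Omega}(\langle x,y\rangle-\phi(x))$, Kantorovich
duality reads
\[
W_2^2(\mu,\nu)=\int|x|^2\dd\mu+\int|y|^2\dd\nu
-2\inf_{\phi\in\Cv}\Bigl(\int\phi\dd\mu+\int\phi^*\dd\nu\Bigr).
\]
Put $\|\sigma\|_\Cv:=\sup_{\phi\in\Cv}|\int\phi\dd\sigma|$. Since
$|x|^2/2\in\Cv$, we get $\rho(\mu,\mu')\le4\|\mu-\mu'\|_\Cv$.

We use Corollary~1.2 of \citet{Mil2007} in the following form. Let $K$ and $T$
be origin-symmetric convex bodies in a space $E$ of finite dimension, and let
$N(K,T)$ be the number of translates of $T$ needed to cover $K$. Then
\begin{equation}\label{eq:milman}
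\log N(K,T)\le V^2\log N(T^\circ,V^{-1}K^\circ),\qquad V:=C_0\log(2+\dim E),
\end{equation}
where $C_0\ge1$ is universal and $^\circ$ denotes the polar body.

Let $\pi$ round $\Omega$ to a grid of $O(u^{-d})$ points, with
$\|\pi(x)-x\|_1\le u$. Let $E$ be the space of signed measures of total mass
zero on the grid. Take $u:=c_0t^2$, with $c_0$ so small that $s:=t/(64V)$
satisfies $s\ge4u$. Note that $V\le C\ell(t)$. Every smooth function is a
difference of convex Lipschitz functions, so $\|\cdot\|_\Cv$ is a norm on $E$.
Let $T$ be its unit ball, and let $K$ be the closed symmetric convex hull of
$uT$ and $\{\pi_\#(\mu-\mu_0):\mu\in S\}$.

By the bipolar theorem, every element of $T^\circ$ is the restriction of a
function in $\Cv-\Cv$. If $\phi,\tilde\phi\in\Cv$ and
$\|\phi-\tilde\phi\|_S\le s$, then
$\phi-\tilde\phi\in(s+4u)K^\circ\subseteq2sK^\circ$. Hence
$N(T^\circ,4sK^\circ)\le N(s,\Cv,\|\cdot\|_S)^2$, and \eqref{eq:milman} gives
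\[
\log N\bigl(K,\tfrac t{16}T\bigr)\le2V^2\log N(s,\Cv,\|\cdot\|_S).
\]
Finally, if $\pi_\#(\mu-\mu_0)$ and $\pi_\#(\mu'-\mu_0)$ lie in one translate
of $\frac t{16}T$, then $\rho(\mu,\mu')\le4(t/8+2u)\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Put $S:=B_\W(\mu_0,\delta)$ and $t:=\delta\eps$. By \citet{Bro1976}, a
uniformly bounded and uniformly Lipschitz class of convex functions on
$[0,1]^k$, $k\ge1$, can be split into $\exp(Ct^{-k/2})$ sets of uniform
diameter at most $t$; see \citet[Corollary~2.7.10]{VW1996}. For $k=0$, $C/t$
sets suffice.

Let $\Sigma\subset[-1,1]$ be a grid that contains $\pm1$, has spacing at most
$\eps$, and has at most $4/\eps$ points. For $\phi\in\Cv$, $1\le j\le d$ and
$s\in\Sigma$, the function
\[
\phi_{j,s}:=\min_{0\le x_j\le1}\bigl(\phi(x)-sx_j\bigr)
\]
of the other $d-1$ variables is convex, $1$-Lipschitz for $\|\cdot\|_1$ and
bounded by $d+1$. We can therefore split $\Cv$ into
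$\exp(C\eps^{-1}t^{-(d-1)/2}\ell(t))$ classes such that
$\|\phi_{j,s}-\tilde\phi_{j,s}\|_\infty\le t$ for all $j$ and $s$ whenever
$\phi$ and $\tilde\phi$ are in the same class.

Set $\phi^j(x):=\max_{s\in\Sigma}(sx_j+\phi_{j,s})$. We claim that
$\phi-\phi^j$ is $\eps$-Lipschitz in $x_j$. Fix the other variables, and take
$x_j\in(0,1)$ at which both functions are differentiable. As a function of
$s\in\R$, the quantity $sx_j+\phi_{j,s}$ is concave and is maximal at
$s=\partial_j\phi(x)$. Its maximum over $\Sigma$ is therefore attained within
$\eps$ of $\partial_j\phi(x)$. That maximizer equals $\partial_j\phi^j(x)$,
which proves the claim.

If $\phi$ and $\tilde\phi$ are in the same class, then
$\|\phi^j-\tilde\phi^j\|_\infty\le t$. Changing one coordinate at a time, we
find that $g:=\phi-\tilde\phi$ satisfies
\[
|g(x)-g(x')|\le2\eps\|x-x'\|_1+2dt,\quad x,x'\in\Omega.
\]
Integration against an optimal coupling of $\mu_0$ and $\mu\in S$ gives
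$\|g\|_S\le4d\,\delta\eps$. We apply this with $\eps/(C\ell(t))$ in place of
$\eps$, and Lemma~\ref{lem:duality} yields \eqref{eq:ent-upper}.

Next let $d=2$, and let $\mu_0$ have a bounded density. Split $\Cv$ into
$\exp(C\eps^{-p})$ classes of uniform diameter at most $\eps^p$, and let $g$ be
a difference of two functions in one class. Along a coordinate line,
$|g'|\le2$ and $g'$ has total variation at most $4$. Integration by parts gives
$\int(g')^2\le8\eps^p$. As $\nabla g$ is bounded, it follows that
$\int_\Omega|\nabla g|^p\le C\eps^p$. Let $G^p$ be the Hardy--Littlewood
maximal function of $|\nabla g|^p\mathbf 1_\Omega$. Morrey's inequality, on a
smallest square in $\Omega$ containing $x$ and $x'$, gives
\[
|g(x)-g(x')|\le C\,G(x)\,|x-x'|.
\]
By the weak type $(1,1)$ inequality, $\{G>\lambda\}$ has area at most
$C(\eps/\lambda)^p$. Since $p>2$, we obtain $\int G^2\dd\mu_0\le C\eps^2$. The
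Cauchy--Schwarz inequality now gives $\|g\|_S\le C\delta\eps$, and we conclude
by Lemma~\ref{lem:duality} as before.

For \eqref{eq:ent-lower}, cut each of the first $d-1$ coordinates into
$\lfloor t^{-1/2}\rfloor$ equal parts and the last into $\lfloor1/\eps\rfloor$
equal parts. Let $\mu_0$ be uniform on the centers $z_1,\dots,z_m$ of the
resulting boxes. For $u\in\{\pm1\}^m$, let $\mu_u$ be uniform on the points
$z_i+u_i\delta e_d/8$, and let $\nu_u$ be uniform on the points
$z_i+u_i\eps e_d/8$. The atom of $\mu_{u'}$ nearest to the $i$th atom of
$\nu_u$ is its own $i$th atom. Therefore
\[
\rho(\mu_u,\mu_{u'})\ge W_2^2(\mu_{u'},\nu_u)-W_2^2(\mu_u,\nu_u)
=\frac{\delta\eps}{16m}\,|\{i:u_i\ne u_i'\}|.
\]
By the Varshamov--Gilbert bound, there are at least $e^{m/8}$ vectors at
mutual Hamming distance at least $m/4$. All $\mu_u$ lie in
$B_\W(\mu_0,\delta)$, so \eqref{eq:ent-lower} follows.
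\end{proof}

Define
\[
\omega_n(\delta):=\begin{cases}
\delta^{(5-d)/4}\,n^{-1/2},&d\le3,\\
(\delta/n)^{2/(d+1)},&d\ge3.
\end{cases}
\]

\begin{corollary}\label{cor:modulus}
Let $(w_i,Y_i)$ be independent copies of a pair $(w,Y)$ in $\R\times\W$ with
$\E w^2\le1$. Put $g_\mu:=W_2^2(\mu,\cdot)-W_2^2(\mu_0,\cdot)$. For $n\ge2$ and
$1/n\le\delta\le\sqrt d$,
\begin{equation}\label{eq:modulus}
\E\sup_{\mu\in B_\W(\mu_0,\delta)}
\Bigl|\frac1n\sum_{i=1}^nw_ig_\mu(Y_i)-\E[wg_\mu(Y)]\Bigr|
\le C(\log n)^C\omega_n(\delta),
\end{equation}
where $C$ depends only on $d$. If $d=2$ and $\mu_0$ has a bounded density, then
for every $p>2$ we may replace $\omega_n(\delta)$ by $\delta n^{-1/p}$, with
$C$ depending on $p$ and the density bound.
\end{corollary}

\begin{proof}
The empirical $L^2$ distance between $wg_\mu$ and $wg_{\mu'}$ is at most
$(n^{-1}\sum_iw_i^2)^{1/2}\rho(\mu,\mu')$. By symmetrization and Dudley's
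bound, the left side of \eqref{eq:modulus} is at most
\[
C\delta\Bigl(\eps_0+n^{-1/2}\int_{\eps_0\wedge2\sqrt d}^{2\sqrt d}
\sqrt{1+\log N(\delta\eps,B_\W(\mu_0,\delta),\rho)}\dd\eps\Bigr)
\]
for every $\eps_0>0$. The upper bounds of Theorem~\ref{thm:entropy} extend to
$\eps\le2\sqrt d$ by monotonicity. Take $\eps_0=1/n$ if $d\le3$,
$\eps_0=\omega_n(\delta)/\delta$ if $d>3$, and $\eps_0=n^{-1/p}$ in the case of
a bounded density.
\end{proof}

\section{Shattering by small Wasserstein balls}\label{sec:shatter}

We now show that the entropy above can be used to fit noise. The next theorem
gives many responses whose squared distances to a point of a small ball can be
lowered independently of one another.

\begin{theorem}\label{thm:shatter}
Let $d\ge2$ and $0<\eta<1/4$. There are $\zeta,\delta_0>0$ with the following
property. For every $0<\delta\le\delta_0$, there are an integer $H$, a number
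$\Delta>0$, and finitely supported measures $\nu_1,\dots,\nu_H\in\W$ and
$\mu_\theta\in\W$, $\theta\in\{0,1\}^H$, such that
\begin{gather}
W_2^2(\mu_\theta,\nu_b)=W_2^2(\mu_{\mathbf0},\nu_b)-\Delta\,\theta_b,
\label{eq:shatter}\\
\Delta\ge\delta^{2-\zeta},\qquad H\Delta^2\ge\delta^{4-1/\beta_d+\eta},
\label{eq:size}\\
\delta^{1+\eta}\le W_2(\mu_\theta,\mu_{\theta'})\le\delta,\qquad
W_2(\mu_\theta,\nu_b)\ge1/3\label{eq:separation}
\end{gather}
for all $b$ and all $\theta\ne\theta'$.
\end{theorem}

The measure $\mu_\theta$ stores an encoding of $\theta$ in the positions of
some of its atoms, which act as switches. The measure $\nu_b$ joins the
switches into a network. A large flow can cross this network at no extra cost
exactly when $\theta_b=1$.

We need one topological fact. All boxes below are closed and axis-parallel.
The \emph{left and right terminals} of a box are the centers of its two faces
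orthogonal to $e_1$. A \emph{series-parallel network} is a graph with a source
and a sink that is built from single edges by series and parallel composition.
Its edges are oriented from the source towards the sink.

\begin{lemma}\label{lem:wiring}
Let $d\ge2$, and let $C_1,\dots,C_K$ be disjoint boxes with rational corners in
the interior of $\Omega$. Assign distinct boxes $C_i$ to the edges of a
series-parallel network. For some integer $R$, there are pairwise disjoint
connected unions of edges of the lattice $R^{-1}\Z^d$ in $\Omega$, called
conductors, one for each node, with the following properties. The conductors
of the source and the sink contain the left and right terminals of $\Omega$,
respectively. The conductor of a node meets $\bigcup_iC_i$ exactly in the left
terminals of its outgoing edges and the right terminals of its incoming edges.
\end{lemma}

\begin{proof}
Draw the network without crossings, from the left terminal of $\Omega$ to the
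right one, in the plane $x_3=\dots=x_d=1/2$. Let each edge run straight through
a tiny box from left to right. For each unassigned $C_i$, add a tiny box away
from the drawing.

There is a homeomorphism of $\Omega$, equal to the identity near
$\partial\Omega$, that carries each tiny box onto its $C_i$ and is a positive
diagonal affine map near each tiny box. To obtain it, shrink the tiny boxes,
slide them one at a time to the centers of the $C_i$ along paths avoiding the
others, and expand them. Such paths exist because $d\ge2$.

Remove the interiors of the $C_i$ from the image of the drawing. What remains
is one compact connected set for each node, and these sets are disjoint. Each
consists of short axis-parallel segments at the terminals, which we take to
have rational endpoints, and a compact connected core avoiding
$\partial\Omega$ and all $C_i$. Let $R$ be a large multiple of all the
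denominators, and replace each core by the edges of the lattice cells that
meet it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
The construction has three parameters: an integer $r\ge2$, a power of two $q$,
and a depth $L$. They are chosen in Step 6.

\medskip\noindent\emph{Step 1: the code and its decoders.}
Fix $A\subset\F_q$ with $|A|=\lceil(q-1)/r\rceil$, and put $I:=A^r$. Every
function $I\to\F_2$ extends to a \emph{codeword} $\chi:\F_q^r\to\F_2$, meaning
a function whose sum over every line is zero. Indeed, interpolate the function
by a polynomial over $\F_q$ of degree less than $|A|$ in each variable. The
total degree is at most $q-2$, so the sum over every line vanishes. Then apply
an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$. We fix one extension for
each function.

For a nonempty $U\subseteq\F_q^r$ and $v\in\F_2$, define the classical parity
network $\Phi(U,v)$ recursively. If $U=\{z\}$, it is one edge with label
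$(z,v)$. Otherwise split $U$ into nearly equal halves $U'$ and $U''$, connect
$\Phi(U',v')$ and $\Phi(U'',v+v')$ in series, and put the two networks
obtained for $v'=0,1$ in parallel. The labels along the simple paths from
source to sink list exactly the assignments $U\to\F_2$ with sum $v$. If
$|U|\le q$, the recursion has depth at most $\log_2q$, so each label occurs at
most $q$ times.

For $a\in I$, choose $J:=q^{r-1}$ lines through $a$. Let $\mathcal N_a$ be the
parallel composition of the networks $\Phi(\lambda\setminus\{a\},1)$ over
these lines $\lambda$. The lines meet only at $a$, so each label occurs at
most $q$ times in $\mathcal N_a$. Given a codeword $\chi$, call the label
$(z,v)$ \emph{true} if $\chi(z)=v$. Since $\chi(a)$ is the sum of $\chi$ over
$\lambda\setminus\{a\}$, the following hold.
\begin{itemize}
\item[(a)] $\mathcal N_a$ has $J$ edge-disjoint directed paths from source to
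sink, each with exactly $1-\chi(a)$ false labels. (If $\chi(a)=0$, flip one
variable on each line.)
\item[(b)] If $\chi(a)=0$, then deleting the edges with false labels
disconnects the source from the sink, even when orientations are ignored.
\end{itemize}

\medskip\noindent\emph{Step 2: nested boxes.}
Put $D:=1$ if $d=2$ and $D:=d$ if $d\ge3$. Let $K:=2q^{r+1}$ and
$k:=\lceil K^{1/D}\rceil$. Cut each of the first $D$ coordinates of $\Omega$
into $k$ equal parts. Choose $K$ of the resulting cells, and shrink each about
its center by the factor $1/3$. These boxes are the \emph{children} of
$\Omega$. Give each label $(z,v)\in\F_q^r\times\F_2$ to $q$ children.

For each $a\in I$, assign to the edges of $\mathcal N_a$ distinct children
with the same labels, and apply Lemma~\ref{lem:wiring}. By passing to a common
multiple, we may use one $R$ for all $a$, with $6k$ dividing $R$. Note that $R$
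does not depend on $L$.

Iterating the positive diagonal affine maps from $\Omega$ onto its children
gives $K^t$ disjoint boxes of depth $t$, for $0\le t\le L$. Boxes of depth $L$
are \emph{leaves}. Put $R_L:=3^LR$ and
\[
\Lambda_t:=\frac1{R_L}\bigl((3k)^{-t}\Z^D\times\Z^{d-D}\bigr).
\]
These lattices increase with $t$. The affine map onto a box of depth $t$ sends
$R^{-1}\Z^d$ into $\Lambda_t$. In particular, boxes of depth $t+1$ have their
corners in $\Lambda_t$. The meshes of $\Lambda_L$ in the directions $e_1$ and
$e_d$ are
\[
h:=\frac{(9k)^{-L}}R\quad\text{and}\quad
h':=\begin{cases}1/R_L,&d=2,\\ h,&d\ge3.\end{cases}
\]
Thus $h\le h'$ and $\Lambda_L\subseteq h\Z^d$. From now on we assume that
\begin{equation}\label{eq:small}
\delta h'\le h^2/8.
\end{equation}

Put $H:=|I|^L$, and regard $\theta$ as a function on $I^L$. Each box of depth
$t$ stores a function $I^{L-t}\to\{0,1\}$, and $\Omega$ stores $\theta$.
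Suppose that a box stores $\vartheta$, and let $\chi_{b'}$ be the codeword
extending $\vartheta(\cdot,b')$. Then a child with label $(z,v)$ stores the
function $b'\mapsto\mathbf1\{\chi_{b'}(z)=v\}$. A leaf stores one bit, and we
call it \emph{blocked} if this bit is $0$.

\medskip\noindent\emph{Step 3: a graph for each index.}
Fix $b=(a_0,\dots,a_{L-1})\in I^L$. In every box of depth $t<L$, place the
affine image of the conductors of $\mathcal N_{a_t}$. In every leaf, place the
segment joining its terminals. Subdivide the pieces of depth $t$ into edges of
$\Lambda_t$, and give these edges capacity $c_e:=J^{L-t}$. The two edges at
the center $z$ of a leaf are oriented as $z-he_1\to z\to z+he_1$. All other
edges are called \emph{wires} and are taken with both orientations. The edge
$z\to z+he_1$ of a blocked leaf is called blocked.

The graph depends only on $b$, and the set of blocked edges depends only on
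$\theta$. We claim the following.
\begin{itemize}
\item[(A)] There are $J^L$ directed paths from the left to the right terminal
of $\Omega$ that together respect the capacities. Each has exactly
$1-\theta_b$ blocked edges.
\item[(B)] If $\theta_b=0$, then deleting the blocked edges disconnects the two
terminals, even when orientations are ignored.
\end{itemize}
We prove the same statements for a box of depth $t$, with $J^{L-t}$ paths and
with $\theta_b$ replaced by the value of the stored function at
$(a_t,\dots,a_{L-1})$. They are clear for leaves. For another box, put
$\chi:=\chi_{(a_{t+1},\dots,a_{L-1})}$. The value of the box is $\chi(a_t)$,
and a child has value $1$ exactly when its label is true. So (B) follows from
(b) by induction. For (A), replace each of the $J$ paths in (a) by $J^{L-t-1}$
paths through the corresponding children, joined by simple paths in the
conductors. Each child is used by at most one of the $J$ paths, and each edge
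of depth $t$ is used at most $J^{L-t}$ times.

\medskip\noindent\emph{Step 4: the measures.}
A \emph{site of depth $t$} is a point of $\Lambda_t$ in a box of depth $t$. A
site may have several depths. Give each leaf center the mass $w_x:=1$. Give
every other site the mass $w_x:=(2d+1)\sum_tJ^{L-t}$, where the sum is over its
depths. Since $J\le K$, the total mass $Z$ satisfies
\begin{equation}\label{eq:mass}
Z\le(2d+1)(L+1)(R_L+1)^dK^L.
\end{equation}
The measure $\mu_\theta$ puts mass $w_x/Z$ at each site $x$, except that the
atom at the center $z$ of a blocked leaf is moved to $z+\delta e_d$.

The measure $\nu_b$ puts mass $c_e/Z$ at a point $y_e$ for each directed edge
$e$. For a wire, $y_e$ is the midpoint. For the edges entering and leaving a
leaf center $z$, respectively,
\[
y_e:=z-\frac h2e_1+\frac\delta2e_d\quad\text{and}\quad
y_e:=z+\frac h2e_1-\frac{h'}4e_d.
\]
In addition, $\nu_b$ puts mass $w'_x/Z$ at each site $x$, where
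\begin{equation}\label{eq:balance}
w_x':=w_x-\sum_{e\text{ with head }x}c_e
-J^L\bigl(\mathbf1\{x=x_-\}-\mathbf1\{x=x_+\}\bigr)
\end{equation}
and $x_-,x_+$ are the left and right terminals of $\Omega$. At most $2d$ edges
of each depth enter a site, so $w_x'\ge0$. At leaf centers $w_x'=0$, and
$\nu_b$ has total mass one. We treat coinciding atoms of $\nu_b$ as distinct.

Call the endpoints of $e$ the \emph{partners} of $y_e$. An atom of $\nu_b$
placed at a site has that site as its only partner. Each atom $y$ of $\nu_b$
is equidistant from its partners. For a partner $x$, put
\[
\psi_y(u):=|y-u|^2-|y-x|^2.
\]
We claim that $\psi_y(u)\ge h^2/2$ for every site $u$ that is not a partner of
$y$. For atoms at sites and for the two atoms next to a leaf center, this is
immediate from $u\in\Lambda_L$ and $\delta\le h'/8$.

Now let $y$ be the midpoint of a wire $[x,x+se_j]$ of depth $t$. Then
\[
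\psi_y(u)=(u_j-x_j)(u_j-x_j-s)+\sum_{i\ne j}(u_i-x_i)^2\in h^2\Z,
\]
so it suffices to show that this is positive. That is clear unless
$x_j<u_j<x_j+s$. In that case $u\notin\Lambda_t$, so $u$ lies in a box $Q$ of
depth $t+1$. Also $j\le D$, since any other coordinate has the same mesh at all
depths. Thus $s$ is the smallest mesh of $\Lambda_t$. The corners of $Q$ are in
$\Lambda_t$, so its $j$th side contains $[x_j,x_j+s]$. But $Q$ does not contain
the wire. Hence some other coordinate $x_i$ is at distance at least $s$ from
the $i$th side of $Q$, and $\psi_y(u)\ge s^2-s^2/4>0$. The claim follows.

It remains to consider the moved atoms. Let $z$ be a leaf center that is not a
partner of $y$, and put $\lambda:=\delta/h'\le1/8$. Since $z+h'e_d$ is a site,
\eqref{eq:small} gives
\[
\psi_y(z+\delta e_d)
=(1-\lambda)\psi_y(z)+\lambda\psi_y(z+h'e_d)-\lambda(1-\lambda)h'^2
\ge\frac{5h^2}{16}.
\]
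If $e$ enters $z$, then $\psi_{y_e}(z+\delta e_d)=0$. If $e$ leaves $z$, then
\[
\psi_{y_e}(z+\delta e_d)=\frac{\delta h'}2+\delta^2=:V\le\frac{h^2}8.
\]

To summarize, the squared distance from an atom of $\nu_b$ to the support of
$\mu_\theta$ does not depend on $\theta$. Call any cost beyond this squared
distance the \emph{excess}. Serving an atom from a partner has excess $0$, with
one exception: serving $y_e$ from the tail of a blocked edge $e$ has excess
exactly $V$. Every other assignment has excess at least $V$.

\medskip\noindent\emph{Step 5: the transport cost.}
Let $f_e\le c_e$ count the paths in (A) that use $e$. Serve $y_e$ with mass
$f_e/Z$ from the tail of $e$ and $(c_e-f_e)/Z$ from its head. Serve the mass
$w_x'/Z$ from $x$. By \eqref{eq:balance} and conservation of flow, this is a
coupling of $\mu_\theta$ and $\nu_b$. Its total excess is
$(1-\theta_b)VJ^L/Z$.

This coupling is clearly optimal if $\theta_b=1$. If $\theta_b=0$, let $S$ be
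the set of sites connected to $x_-$ by unblocked edges, ignoring orientations.
By (B), $x_+\notin S$. The atoms that $S$ can serve without excess are those at
sites of $S$ and the $y_e$ with head in $S$. By \eqref{eq:balance}, their mass
is $(\sum_{x\in S}w_x-J^L)/Z$. Hence every coupling has excess at least
$VJ^L/Z$. We conclude that
\begin{equation}\label{eq:exact}
W_2^2(\mu_\theta,\nu_b)=W_2^2(\mu_{\mathbf0},\nu_b)-\frac{VJ^L}Z\,\theta_b.
\end{equation}

Clearly $W_2(\mu_\theta,\mu_{\theta'})\le\delta$. Suppose that $\theta_b=1$ and
$\theta'_b=0$. The $J^L$ paths in (A) for $\theta$ cross disjoint sets of
leaves. By (B), each crosses a leaf that is blocked under $\theta'$. The moved
atom of such a leaf is at distance $\delta$ from the support of $\mu_\theta$.
Therefore $W_2^2(\mu_\theta,\mu_{\theta'})\ge\delta^2J^L/Z$.

Finally, apply the map $x\mapsto x/3$ to all the measures, and translate every
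$\nu_b$ by $2e_1/3$. The translation changes $W_2^2(\mu_\theta,\nu_b)$ by an
amount that is independent of $\theta$, because the first coordinate of the
mean of $\mu_\theta$ is. So \eqref{eq:exact} gives \eqref{eq:shatter} with
$\Delta:=VJ^L/(9Z)$, and $W_2(\mu_\theta,\nu_b)\ge1/3$.

\medskip\noindent\emph{Step 6: choice of parameters.}
As $q\to\infty$ with $r$ fixed,
\[
9k=q^{(r+1)/D+o(1)},\qquad|I|=q^{r+o(1)},\qquad3^dK/J=q^{2+o(1)}.
\]
Let $\xi>0$ be small. Choose $r$ large and then $q$ large. By \eqref{eq:mass},
and since $R$ does not depend on $L$, we have for all large $L$
\[
H\ge h^{-D+\xi},\qquad J^L/Z\ge h^\xi,\qquad
\text{and}\quad h'\ge h^\xi\ \text{ if }d=2.
\]
If $d=2$, take the largest $L$ with $h^2\ge8\delta$. Then
$h\asymp\delta^{1/2}$, so $\Delta\ge c\delta^{1+\xi}$ and
$H\Delta^2\ge c\delta^{3/2+3\xi}$. If $d\ge3$, take the largest $L$ with
$h\ge\delta^{1-3\xi}$. Then $h\asymp\delta^{1-3\xi}$, so
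$\Delta\ge c\delta^{2-2\xi}$ and $H\Delta^2\ge c\delta^{4-d+3d\xi}$. In both
cases \eqref{eq:small} holds for small $\delta$, and
$W_2(\mu_\theta,\mu_{\theta'})\ge c\delta^{1+\xi}$. Taking $\xi:=\eta/(4d)$
and $\zeta:=\xi$ gives \eqref{eq:size} and \eqref{eq:separation} for all small
$\delta$.
\end{proof}

Since $\Delta\le2\sqrt d\,\delta$ and $1/\beta_d\ge5/2$, the bounds
\eqref{eq:size} also imply that
\begin{equation}\label{eq:H}
H\ge c\,\delta^{-1/4}.
\end{equation}

\section{Exact rates of convergence}\label{sec:rates}

We return to global Fr\'echet regression at a fixed point $x$. The response
space is a closed set $\M\subseteq\W$ with the distance $W_2$. We assume that
$\E|X|^4<\infty$ and that $\Var(X)$ is invertible, and we let $\hat m_\oplus$
be any measurable minimizer of $M_n$ over $\M$. Recall $\beta_d$ from
\eqref{eq:beta}.

\begin{theorem}\label{thm:rate}
\textup{(i)} If \eqref{eq:curvature} holds, then, with $C$ depending only on
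$d$,
\[
W_2(\hat m_\oplus,m_\oplus)=O_p\bigl(n^{-\beta_d}(\log n)^C\bigr).
\]
If in addition $d=2$ and $m_\oplus$ has a bounded density, then
$W_2(\hat m_\oplus,m_\oplus)=O_p(n^{-\beta})$ for every $\beta<1/2$.

\smallskip\noindent
\textup{(ii)} Let $d\ge2$, $\M=\W$ and $x=1$. There is a law of $(X,Y)$, with
$X$ uniform on $\{-1,0,1\}$ and with $Y$ and $m_\oplus$ absolutely continuous,
such that $M(\mu)=W_2^2(\mu,m_\oplus)$ for all $\mu\in\W$ and
\[
\frac{\log W_2(\hat m_\oplus,m_\oplus)}{\log n}\longrightarrow-\beta_d
\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
(i) Put $r_n:=n^{-\beta_d}$. We can write
$\omega_n(\delta)=r_n^2(\delta/r_n)^a$, where $a:=(5-d)/4$ for $d\le3$ and
$a:=2/(d+1)$ for $d\ge3$. Note that $0<a\le1$. Define
\[
\Gamma_n(\mu):=(M_n-M)(\mu)-(M_n-M)(m_\oplus),\qquad
\delta(\mu):=W_2(\mu,m_\oplus)\vee n^{-1}.
\]
The weight $s$ is an affine function whose coefficients are estimated with
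error $O_p(n^{-1/2})$. Replacing the estimated weights by $s(X_i)$ therefore
changes $M_n(\mu)-M_n(m_\oplus)$ by at most
\begin{equation}\label{eq:weights}
O_p(n^{-1/2})\,W_2(\mu,m_\oplus),
\end{equation}
uniformly in $\mu$. Moreover, $\delta n^{-1/2}\le C\omega_n(\delta)$ for
$\delta\le\sqrt d$. Apply Corollary~\ref{cor:modulus}, with $w$ a multiple of
$s(X)$, to the $O(\log n)$ radii $2^{-j}\sqrt d\ge1/n$, and sum the normalized
suprema. This gives a random variable $\xi_n=O_p((\log n)^C)$ such that
\begin{equation}\label{eq:peeling}
|\Gamma_n(\mu)|\le\xi_n\,r_n^2\bigl(\delta(\mu)/r_n\bigr)^a,\quad\mu\in\M.
\end{equation}
By \eqref{eq:curvature} and $M_n(\hat m_\oplus)\le M_n(m_\oplus)$, we have
$\kappa W_2^2(\hat m_\oplus,m_\oplus)\le|\Gamma_n(\hat m_\oplus)|$. Hence
\[
W_2(\hat m_\oplus,m_\oplus)\le n^{-1}\vee r_n(\xi_n/\kappa)^{1/(2-a)}.
\]
For a bounded density in the plane, the same argument applies with
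$r_n=n^{-1/p}$ and $a=1$.

\medskip\noindent
(ii) We glue together the configurations of Theorem~\ref{thm:shatter} for
$\eta=1/i$, $i\ge5$, and all admissible $\delta=2^{-l}$. Number them
$j=1,2,\dots$ in order of increasing $i+l$, so that $j\le(i+l)^2$. In each
configuration, spread every atom uniformly over a cube of side $\delta^2$ in
$\Omega$ that contains it. This changes all squared distances by $O(\delta^2)$.

Put $\pi_j:=1/(j(j+1))$ and
\[
Q_j:=\frac{e_1}{2j}+\frac{\pi_j}{4\sqrt d}\,\Omega.
\]
The distance from $Q_j$ to the other cubes is at least its diameter. Consider
two measures that give mass $\pi_j$ to every $Q_j$. In any coupling, the mass
leaving $Q_j$ equals the mass entering it, and rematching these masses inside
$Q_j$ does not increase the cost. Thus $W_2^2$ is additive over the cubes.

Let $m$ be the measure whose part in $Q_j$ is a rescaled copy, of mass $\pi_j$,
of the $j$th measure $\mu_{\mathbf0}$. Obtain $\mu_{j,\theta}$ and $\nu_{j,b}$
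from $m$ by replacing this part with a copy of $\mu_\theta$ and of $\nu_b$,
respectively. Let $\mathsf P$ be the law of $\nu_{j,b}$ when $j$ has
distribution $(\pi_j)$ and $b$ is uniform given $j$. Define the response as
follows.
\begin{itemize}
\item If $X=-1$, draw $Y$ from $\mathsf P$.
\item If $X=0$, draw $Y$ from $\mathsf P$ or set $Y=m$, with probability $1/2$
each.
\item If $X=1$, set $Y=m$.
\end{itemize}
The corresponding weights $s(X)$ are $-1/2$, $1$ and $5/2$. The contributions
of $\mathsf P$ cancel, so $M(\mu)=W_2^2(\mu,m)$ and $m_\oplus=m$. In view of
(i), it remains to bound the error from below.

Fix $\eta=1/i$. For large $n$, consider the configuration $j$ with this $\eta$
and with
\begin{equation}\label{eq:delta-n}
\delta^{-(1/\beta_d-2\eta)}\asymp n.
\end{equation}
Then $1/\pi_j=O((\log n)^4)$. Put $\gamma_j:=\pi_j^3/(16d)$ and
\[
A_b:=\frac1n\sum_{k=1}^ns(X_k)\mathbf1\{Y_k=\nu_{j,b}\},\qquad
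T:=\sum_{b=1}^H\max(A_b,0).
\]
Choose $\theta_b:=\mathbf1\{A_b>0\}$. By additivity, \eqref{eq:shatter},
\eqref{eq:separation} and \eqref{eq:weights},
\begin{equation}\label{eq:overfit}
M_n(\mu_{j,\theta})-M_n(m)
\le\gamma_j\bigl(C\delta^2-\Delta T\bigr)+O_p(n^{-1/2})\,\delta.
\end{equation}
The last term is $o_p(\gamma_j\delta^2)$, because
$n^{-1/2}=O(\delta^{5/4-\eta})$.

With $p_0:=\pi_j/H$, we have $\E A_b=0$, $\E A_b^2=p_0/(4n)$ and
$\E A_b^4\le C(p_0^2/n^2+p_0/n^3)$. H\"older's inequality gives
$\E|A_b|\ge(\E A_b^2)^{3/2}(\E A_b^4)^{-1/2}\ge c\min(\sqrt{p_0/n},p_0)$.
Consequently,
\[
\E T=\frac12\sum_b\E|A_b|\ge c\,\pi_j\min\bigl(\sqrt{H/n},1\bigr).
\]
Changing one observation changes $T$ by at most $C/n$, so $\Var T\le C/n$ by
the Efron--Stein inequality. By \eqref{eq:H}, $\sqrt n\,\E T\to\infty$. Hence,
by \eqref{eq:size} and \eqref{eq:delta-n}, with probability tending to one,
\[
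\Delta T\ge c\,\pi_j\,\delta^2\min\bigl(\delta^{-\eta/2},\delta^{-\zeta}\bigr),
\]
and the right side divided by $\delta^2$ tends to infinity.

It follows from \eqref{eq:overfit} that
$M_n(\hat m_\oplus)-M_n(m)\le-\gamma_j\delta^2$ with probability tending to
one. Since $M(\hat m_\oplus)\ge M(m)$, we then have
$|\Gamma_n(\hat m_\oplus)|\ge\gamma_j\delta^2$. By \eqref{eq:delta-n},
$\delta\ge r_nn^{-\eta}$ for large $n$. Comparison with \eqref{eq:peeling}
shows that $\delta(\hat m_\oplus)\ge r_nn^{-3\eta/a}$ with probability tending
to one. As $\eta$ can be arbitrarily small, the proof is complete.
\end{proof}

The law in (ii) shows what the Fr\'echet regression estimator does. The next
theorem shows that, in the generality of (i), no other estimator has a better
exponent. It needs neither predictors nor negative weights. For a closed set
$\M\subseteq\W$, let $\mathcal P(\M)$ be the set of laws $P$ on $\M$ for which
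$M(\mu)=\int W_2^2(\mu,\nu)\dd P(\nu)$ satisfies \eqref{eq:curvature} on $\M$
with $\kappa=1/(20d)$. Write $m_P$ for the minimizer.

\begin{theorem}\label{thm:minimax}
Let $d\ge2$ and $\beta>\beta_d$. There are finite sets $\M_n\subset\W$ such
that
\[
\inf_{\tilde m}\sup_{P\in\mathcal P(\M_n)}
P^{\otimes n}\bigl(W_2(\tilde m,m_P)\ge n^{-\beta}\bigr)\longrightarrow1,
\]
where the infimum is over all $\W$-valued estimators based on $n$ observations.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:shatter} with a small $\eta$ and with $\delta$ as in
\eqref{eq:delta-n}. By fixing one coordinate of $\theta$ to be zero, we may
assume that $H$ is even, at the cost of a factor $2$ in \eqref{eq:size}. Take
a Varshamov--Gilbert family in $\{0,1\}^{H/2}$, and append to each vector its
complement. This gives a set $\Theta$ of at least $e^{H/16}$ vectors, each with
$H/2$ ones, at mutual Hamming distance at least $H/4$. Let $\M_n$ consist of
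$\mu_{\mathbf0}$, the $\mu_\theta$ with $\theta\in\Theta$, and the $\nu_b$.

Put $\lambda:=1/(40d)$ and $\tau:=8\delta^2/(\lambda\Delta)$, so that
$\tau\to0$. Let $P_\theta$ give mass $1-\lambda$ to $\mu_{\mathbf0}$ and mass
$\lambda(1+\tau(2\theta_b-1))/H$ to $\nu_b$. Denote its objective by
$M_\theta$. For distinct $\theta,\theta'\in\Theta$ and large $n$,
\eqref{eq:shatter} and \eqref{eq:separation} give
\begin{align*}
M_\theta(\mu_{\theta'})-M_\theta(\mu_\theta)
&\ge\lambda\tau\Delta/4-\delta^2=\delta^2,\\
M_\theta(\mu_{\mathbf0})-M_\theta(\mu_\theta)
&\ge\lambda\Delta/2-\delta^2\ge\delta^2,\\
M_\theta(\nu_b)-M_\theta(\mu_\theta)
&\ge(1-\lambda)/9-\delta^2-\lambda d\ge1/20.
\end{align*}
The corresponding squared distances to $\mu_\theta$ are at most $\delta^2$,
$\delta^2$ and $d$. Thus $P_\theta\in\mathcal P(\M_n)$ and
$m_{P_\theta}=\mu_\theta$.

Let $P_*$ be the law obtained by setting $\tau=0$. The chi-square divergence
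of $P_\theta$ from $P_*$ is $\lambda\tau^2$. By \eqref{eq:size} and
\eqref{eq:delta-n},
\[
\mathrm{KL}(P_\theta^{\otimes n}\,\|\,P_*^{\otimes n})\le n\lambda\tau^2
=\frac{64\,n\delta^4}{\lambda\Delta^2}=O(\delta^\eta H)=o(\log|\Theta|).
\]
Also $|\Theta|\to\infty$ by \eqref{eq:H}. By Fano's inequality, every
estimator has error at least $\delta^{1+\eta}/2$ with probability $1-o(1)$
under some $P_\theta$. For small $\eta$, this exceeds $n^{-\beta}$ when $n$ is
large.
\end{proof}

We can now say how large $\alpha$ can be in the oscillation bound that
\eqref{eq:entropy} is meant to provide.

\begin{corollary}\label{cor:alpha}
Let $0<\alpha\le1$. The bound \eqref{eq:modulus} holds for all centers and all
laws with $\delta^\alpha n^{-1/2}$ in place of $\omega_n(\delta)$ if and only
if $d\le3$ and $\alpha\le(5-d)/4$.
\end{corollary}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:modulus}. Conversely, given such a
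bound, the proof of Theorem~\ref{thm:rate}(i) yields the rate
$n^{-1/(4-2\alpha)}$ up to logarithms. For $d\ge2$,
Theorem~\ref{thm:rate}(ii) then forces $\alpha\le2-1/(2\beta_d)$. This number
equals $(5-d)/4$ for $d=2,3$ and is at most $0$ for $d\ge4$.
\end{proof}

\begin{remark}
Our results determine the exponents but not the factors $n^{o(1)}$. The sets in
Theorem~\ref{thm:minimax} depend on $n$, and we have not proved that $\beta_d$
is the minimax exponent over all estimators when $\M=\W$. The target in
Theorem~\ref{thm:rate}(ii) has an unbounded density. This is unavoidable for
$d=2$ by part (i). For $d\ge3$, we do not know the exact exponent at targets
with a bounded density.
\end{remark}

\begingroup
\setlength{\bibsep}{4pt}
\endgroup
\end{document}
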